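\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tZ}{\tilde Z}
\newcommand{\tS}{\tilde S}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{Global Convergence of Coordinate Descent for Matrix Completion under Interval Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MACO, the randomized coordinate-descent method of Mare\v{c}ek, Richt\'arik and Tak\'a\v{c}, is known to approach stationary points of a non-convex formulation of matrix completion with interval constraints.
We show that it finds the global optimum, with high probability, when the factors are sufficiently wide.
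Accuracy $\varepsilon$ takes $\tilde O(\varepsilon^{-3})$ epochs, for every pattern of constraints and every proper sampling, without added noise or a random start.
The width we need is exponential in the number of epochs. It becomes polynomial, as does the total work, if the factors are periodically rotated without changing their product.
\end{abstract}

\section{Motivation}

In many matrix completion problems, an entry is known only to lie in an interval.
Mare\v{c}ek, Richt\'arik and Tak\'a\v{c} \cite{MRT} write the unknown matrix as a product $LR$, penalize the violated constraints, and update randomly chosen entries of $L$ and $R$.
Their Theorem~1 states that this method, MACO, is monotonic, and that the norms of the two partial gradients have lower limit zero almost surely.
It gives neither a rate nor a bound on the value attained.

Much more is now known about stationarity.
The Kurdyka--\L{}ojasiewicz inequality gives convergence of the iterates of block methods under essentially cyclic rules \cite{XuYin} and under random sampling \cite{Yang}, as well as rates that depend on an unknown exponent \cite{CN}.
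Randomized coordinate descent also avoids strict saddles, under non-degeneracy conditions \cite{CLLu,CLLi}.
Those avoidance results need a twice differentiable objective, which interval penalties do not provide, and they give no bound on time.
Indeed, gradient descent may need exponential time to pass a sequence of saddles \cite{Du}.
The usual remedy is to add noise \cite{Jin}, or to assume that the noise already present is correlated with the negative curvature \cite{Dan}.

Global optimality has been reached along other routes.
Alternating minimization recovers incoherent matrices from random entries \cite{JNS}.
For smooth convex losses, second-order stationary points are optimal if the factors are wide or a restricted isometry property holds \cite{OPY,MZ}, and explicit rank-increasing steps exploit related facts \cite{CSP}.
Closest to our work are analyses of very wide two-layer models.
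Chizat and Bach \cite{CB} show, without a rate, that the limit of the mean-field gradient flow is optimal if it exists.
Wei et al.\ \cite{Wei} obtain polynomial time at infinite width by continually injecting fresh mass.
Zhang and Peyr\'e \cite{ZP} obtain exponential convergence for two-layer linear networks under a Polyak--\L{}ojasiewicz condition on the loss.

We prove a global rate for MACO itself, for arbitrary constraints, at a large but finite width.
We are not aware of an earlier guarantee of this kind for an unperturbed coordinate or alternating method.
The proof rests on one observation.
A direction of negative curvature can be created only by moving the rows and columns on which it is supported, and whenever MACO moves them, its own sampling noise excites that direction.
The argument uses no second derivatives of the objective.

\section{The Problem}

Let $\Omega$ be the set of constrained positions of an $m\times n$ matrix, and let $N=m+n$.

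\begin{assumption}\label{a:data}
Each $(i,j)\in\Omega$ carries a non-empty closed interval $I_{ij}$, and $\mu>0$.
\end{assumption}

An interval may be a point or a half-line, so this covers the equalities, lower bounds and upper bounds of \cite{MRT}.
For $L\in\R^{m\times r}$ and $R\in\R^{r\times n}$, the objective of \cite{MRT} is
\begin{equation}\label{eq:f}
f(L,R)=\tfrac{\mu}{2}\|L\|_F^2+\tfrac{\mu}{2}\|R\|_F^2+\tfrac12\sum_{(i,j)\in\Omega}\dist(L_{i:}R_{:j},I_{ij})^2 .
\end{equation}
We call $r$ the \emph{width}, and we compare $f$ with
\begin{equation}\label{eq:convex}
f^*=\min_{X\in\R^{m\times n}}\ \mu\|X\|_*+\tfrac12\sum_{(i,j)\in\Omega}\dist(X_{ij},I_{ij})^2 .
\end{equation}
The nuclear norm $\|X\|_*$ is the least value of $\frac12(\|L\|_F^2+\|R\|_F^2)$ over all factorizations $X=LR$ \cite{SRJ}.
Hence $f\ge f^*$ at every width, and $\min f=f^*$ once $r\ge\min\{m,n\}$.

We stack $L$ on top of $R^T$ to form $Y\in\R^{N\times r}$, and write $f(Y)$.
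The $i$-th rows of $Y$ and of $\nabla f(Y)$ are denoted by $y_i$ and $g_i$.
The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$.

\section{The Method}

\subsection{Row and Column Updates}

An iteration of MACO \cite{MRT} takes $Y^{(k)}$ to $Y^{(k+1)}$ in two half-steps.
\begin{enumerate}
\item Draw a set of rows of $L$. For each row $i$ in it, draw $v\in\{1,\dots,r\}$ uniformly and set
\[L_{iv}\leftarrow L_{iv}-\frac{\partial f/\partial L_{iv}}{\mu+\sum_{j:(i,j)\in\Omega}R_{vj}^2}.\]
\item Draw a set of columns of $R$. For each column $j$ in it, draw $v$ uniformly and set
\[R_{vj}\leftarrow R_{vj}-\frac{\partial f/\partial R_{vj}}{\mu+\sum_{i:(i,j)\in\Omega}L_{iv}^2}.\]
\end{enumerate}
We write $W_{iv}$ for the denominator that belongs to the entry $Y_{iv}$.

\subsection{Row and Column Sampling}

All draws are independent, and the two random sets have fixed but arbitrary distributions.
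Let $p_i$ be the probability that row $i$ of $Y$ is selected in an iteration.

\begin{assumption}\label{a:proper}
The samplings are proper: $p_i>0$ for $i=1,\dots,N$.
\end{assumption}

Put $\kappa=p_{\max}/p_{\min}$ and $h=p_{\max}/r$.
An \emph{epoch} is $1/h$ iterations. In one epoch, each entry of $Y$ is updated at most once on average.

\subsection{The Starting Point}

A stationary starting point never moves, so some condition on $Y^{(0)}$ is necessary.

\begin{assumption}\label{a:start}
The numbers $K\ge1$ and $0<\sigma\le1/N$ satisfy, for all $v$ and $i$,
\[f(Y^{(0)})\le \tfrac12K\mu^2,\qquad |Y^{(0)}_{:v}|^2\le K\mu/r,\qquad |g_i(Y^{(0)})|^2\ge\sigma\mu^3 .\]
\end{assumption}

The starting point may be deterministic, and it may have rank one.
Section~\ref{s:disc} gives examples in which $K$ and $\sigma$ do not depend on $r$.

\subsection{An Optional Step}

Replacing $Y$ by $YQ$, with $Q$ orthogonal, changes neither $LR$ nor $f$.
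One can choose $Q$ so that all columns of $YQ$ have the same norm.
To do so, take one column whose squared norm is above the average and one whose squared norm is below it, rotate the pair until one of them meets the average, and repeat \cite{BM}.
This takes at most $r-1$ plane rotations and $O(Nr)$ operations.
By \emph{levelled MACO} we mean MACO with this step performed after every $\lceil 1/(hK^2)\rceil$ iterations.

\subsection{Convergence Analysis}

\begin{theorem}\label{t:main}
There are absolute constants $C_0,C_1$ such that the following statements hold under Assumptions \ref{a:data} and \ref{a:proper}, for both MACO and levelled MACO.

\emph{(a)} For every width and starting point, $f(Y^{(k)})$ is non-increasing and $\nabla f(Y^{(k)})\to0$ almost surely. The iterates of MACO converge almost surely.

\emph{(b)} Let Assumption \ref{a:start} hold, let $\varepsilon,\delta\in(0,1)$, and put
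\[T=C_0\,\frac{\kappa^4K^2}{\varepsilon^3}\,\log^2\frac{2\kappa K}{\sigma\varepsilon}.\]
Suppose that
\begin{equation}\label{eq:width}
r\ \ge\ \frac{1}{\sigma^4\delta^2}\times
\begin{cases}\exp(C_1K^2T)&\text{for MACO,}\\ C_1T^{16}&\text{for levelled MACO.}\end{cases}
\end{equation}
Then, with probability at least $1-\delta$,
\[f(Y^{(k)})\le f^*+\varepsilon K\mu^2\qquad\text{for all }k\ge T/h .\]

\emph{(c)} There is $\Gamma>0$, depending only on $m$, $n$, $\mu$ and the constraints, with the following property.
If the hypotheses of (b) hold and $\varepsilon K\mu^2<\Gamma$, then $f(Y^{(k)})\to f^*$ with probability at least $1-\delta$.
In particular, with this probability MACO converges to a global minimizer $(L,R)$ of \eqref{eq:f}, and $LR$ solves \eqref{eq:convex}.
\end{theorem}

Part (a) contains Theorem~1 of \cite{MRT}. It is essentially known \cite{Yang}, and we prove it because (c) uses it.
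The new statements are (b) and (c).

\paragraph{Notation for the proof.}
Dividing $Y$ by $\sqrt\mu$ and the intervals by $\mu$ divides $f$ by $\mu^2$ and commutes with the method. So we take $\mu=1$.
The letter $C$ denotes absolute constants.

For a symmetric $N\times N$ matrix $Z$, let $G_{ij}$ be $Z_{i,m+j}$ minus its projection onto $I_{ij}$ if $(i,j)\in\Omega$, and let $G_{ij}=0$ otherwise. Define
\[F(Z)=\tfrac12\tr Z+\tfrac12\|G\|_F^2,\qquad S(Z)=\begin{pmatrix}I&G\\G^T&I\end{pmatrix}.\]
The function $F$ is convex, its gradient is $S/2$, and $\min_{Z\succeq0}F(Z)=f^*$.
For $Z=YY^T$ and $S=S(Z)$ we have
\[f(Y)=F(Z),\quad \nabla f(Y)=SY,\quad (SZ)_{ij}=\langle g_i,y_j\rangle,\quad (SZS)_{ii}=|g_i|^2 .\]
For all symmetric $Z_1,Z_2$,
\begin{equation}\label{eq:lip}
S(Z_1)_{ii}=1,\qquad |S(Z_1)_{ij}-S(Z_2)_{ij}|\le|(Z_1-Z_2)_{ij}| .
\end{equation}

Let $P$ be the diagonal matrix with entries $\pi_i=p_i/p_{\max}\in[1/\kappa,1]$, and put
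\begin{equation}\label{eq:V}
\V(Z)=-PSZ-ZSP+P\Diag(SZS),
\end{equation}
where $\Diag$ keeps only the diagonal.
The first two terms describe gradient flow. The third comes from the sampling noise.

On the set $\mathcal K=\{Z\succeq0:F(Z)\le K/2\}$ we have
\[\|Z\|_F\le\tr Z\le K,\qquad\|S\|\le2\sqrt K,\qquad\|\V(Z)\|_F\le8K^2 .\]
By \eqref{eq:lip}, the maps $Z\mapsto SZS$ and $\V$ are Lipschitz on $\mathcal K$ in the Frobenius norm, with constants $8K^{3/2}$ and $14K^{3/2}$.
These bounds persist if some diagonal entries of $P$ are replaced by zero.

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
With one factor fixed, $f$ is separable over the rows of $Y$ that belong to the other factor, and $W_{iv}$ is a Lipschitz constant of $\partial f/\partial Y_{iv}$ in $Y_{iv}$.
Hence, as in \cite{MRT}, a half-step $Y\to Y+U$ lowers $f$ by at least $\frac12\sum W_{iv}U_{iv}^2\ge\frac12\|U\|_F^2$.
The iterates therefore stay in a ball, on which $W$ is bounded and $\nabla f$ is Lipschitz.

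Fix an entry of $\nabla f(Y^{(k)})$ of largest modulus, and call iteration $k$ \emph{good} if it selects that entry.
This has conditional probability at least $p_{\min}/r$.
In a good iteration, the modulus of that entry is at most a constant times the sum of the lengths of the two half-steps.
So $f$ drops by at least $c\|\nabla f(Y^{(k)})\|_F^2$, where $c>0$ does not depend on $k$.
It follows that $\E\sum_k\|\nabla f(Y^{(k)})\|_F^2<\infty$.
Almost surely, then, the gradient tends to zero and $f_\infty=\lim f(Y^{(k)})$ is a stationary value.

Now consider MACO without levelling, and let $e_k=f(Y^{(k)})-f_\infty$.
Since $f$ is $C^1$ and semi-algebraic, the \L{}ojasiewicz inequality \cite{Kur} and compactness give $\theta\in(\frac12,1)$ and $c'>0$ with $\|\nabla f(Y^{(k)})\|_F\ge c'e_k^\theta$ for large $k$.
Thus $e_{k+1}\le e_k-cc'^2e_k^{2\theta}$ at all late good iterations.
These have positive lower density, by the strong law for martingales, so $e_k=O(k^{-1/(2\theta-1)})$.
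The path from iteration $k$ to iteration $2k$ has length at most $\sqrt{2ke_k}$.
As $1/(2\theta-1)>1$, these lengths are summable over $k=1,2,4,\dots$, and the iterates converge.
\end{proof}

For the rest of the proof, the hypotheses of (b) are in force. Measure time in epochs, and define
\[Z(t)=Y^{(k)}(Y^{(k)})^T\ \text{ with }k=\lfloor t/h\rfloor,\qquad \tZ(t)=Z(0)+\int_0^t\V(Z(s))\,ds .\]
Levelling does not change $YY^T$, and $YY^T\in\mathcal K$ after every half-step. Put
\begin{equation}\label{eq:const}
H=\frac{144\kappa K^2T^3}{\sigma^2},\qquad \eta=\frac1{TH},\qquad w=\frac{\kappa\log H}{\varepsilon}.
\end{equation}
With $\ell=\log(2\kappa K/(\sigma\varepsilon))\ge1$, we have $\log H\le(24+3\log C_0)\ell$.
We fix $C_0\ge1$ so that $C_0\ge512(24+3\log C_0)^2$. Then
\begin{equation}\label{eq:T}
T\ge512\,\kappa^2K^2w^2/\varepsilon,\qquad w\ge1/\varepsilon .
\end{equation}

The first lemma is a martingale estimate of the kind used for fluid limits \cite{DN}.

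\begin{lemma}\label{l:fluid}
If $C_1$ is large enough, then with probability at least $1-\delta$,
\begin{equation}\label{eq:close}
\|Z(t)-\tZ(t)\|_F\le\eta\qquad\text{for all }t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Consider a half-step $Y\to Y+U$, and condition on the past.
Let $P'$ be $P$ with the entries that belong to the fixed factor set to zero, and let $\V'$ be \eqref{eq:V} with $P'$ in place of $P$.
We have $U_{iv}=\chi_{iv}D_{iv}$, where $D_{iv}=-(SY)_{iv}/W_{iv}$ and $\chi_{iv}$ indicates that the entry is selected.
Each row of $U$ has at most one non-zero entry. Moreover,
\begin{gather*}
\E\chi_{iv}=hP'_{ii}\le h,\qquad \E\chi_{iv}\chi_{jv}\le h/r\quad(i\ne j),\\
1\le W_{iv}\le1+|Y_{:v}|^2,\qquad |D_{:v}|\le|SY_{:v}|\le2\sqrt K\,|Y_{:v}| .
\end{gather*}
All errors will be controlled by $q=\sum_v|Y_{:v}|^4$.

\emph{Growth of $q$.}
The change in $|Y_{:v}|^2$ has modulus at most $\sum_i\chi_{iv}(2|Y_{iv}D_{iv}|+D_{iv}^2)$.
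This sum is at most $8K|Y_{:v}|^2$, and its mean is at most $8Kh|Y_{:v}|^2$.
So a half-step multiplies $\E q$ by at most $1+80K^2h$.
Initially, and after each levelling, $q\le K^2/r$.
Also $hK^2\le1$ by \eqref{eq:width}.
Up to time $T$, therefore, $\E q\le\bar q$, where
\[\bar q=e^{160K^2T}K^2/r\ \text{ for MACO},\qquad \bar q=e^{320}K^2/r\ \text{ for levelled MACO}.\]
By \eqref{eq:width}, $1/r\le\bar q\le1$.

\emph{Mean of the increment.}
The increment of $YY^T$ is $J=UY^T+YU^T+UU^T$.
Since $1-1/W_{iv}\le|Y_{:v}|^2$,
\[\|\E UY^T+hP'SZ\|_F\le h\sum_v|D_{:v}+SY_{:v}|\,|Y_{:v}|\le2\sqrt K\,hq .\]
Since $1-1/W_{iv}^2\le2|Y_{:v}|^2$, the diagonal part of $\E UU^T$ is within $8Khq$ of $hP'\Diag(SZS)$ in Frobenius norm.
The off-diagonal part has norm at most $(h/r)\|D\|_F^2\le4K^2h/r$. Hence
\begin{equation}\label{eq:bias}
\|\E J-h\V'(Z)\|_F\le Ch(Kq+K^2/r).
\end{equation}

\emph{Second moment of the increment.}
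Because each row of $U$ has at most one non-zero entry,
\[\|UY^T\|_F^2=\sum_v|U_{:v}|^2|Y_{:v}|^2,\qquad \|UU^T\|_F^2=\sum_v|U_{:v}|^4\le\sum_v|U_{:v}|^2|D_{:v}|^2 .\]
As $\E|U_{:v}|^2\le h|D_{:v}|^2$, this gives
\begin{equation}\label{eq:var}
\E\|J\|_F^2\le CK^2hq .
\end{equation}

\emph{Summation.}
There are at most $2T/h$ half-steps, and $Z(t)-\tZ(t)$ is a sum of four terms.
We bound the expected supremum of the norm of each.
\begin{itemize}
\item The martingale formed by the centred increments contributes $CK\sqrt{T\bar q}$, by \eqref{eq:var} and Doob's inequality.
\item The errors in \eqref{eq:bias} contribute $CT(K\bar q+K^2/r)$.
\item The second half-step evaluates $\V'$ at the intermediate point, whereas $\tZ$ evaluates it at the start of the iteration. By Lipschitz continuity and \eqref{eq:var}, this contributes $CTK^{5/2}\sqrt{\bar q}$.
\item The last, incomplete time step contributes $8K^2h$.
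\end{itemize}
The total is at most $CTK^{5/2}\sqrt{\bar q}$.
By Markov's inequality, it suffices that $1/\bar q\ge CK^5T^4H^2/\delta^2$.
Since $K^7T^4H^2\le C\sigma^{-4}T^{16}$, this follows from \eqref{eq:width}.
\end{proof}

From here on the argument is deterministic. We fix a path that satisfies \eqref{eq:close}, and write
\[S=S(Z(t)),\qquad \tS=S(\tZ(t)),\qquad \gamma(t)^2=\sum_i\pi_i|g_i(t)|^2 .\]
By \eqref{eq:lip}, $\tS$ is Lipschitz in $t$ and $\|\tS-S\|_F\le\eta$.

The next lemma is the heart of the proof: where the method has been slow for time $w$, the matrix $S$ is nearly positive semidefinite.
The computation leading to \eqref{eq:logconv} is the logarithmic convexity method of Agmon and Nirenberg \cite{AN}.
What is specific to MACO is that the sampling noise controls its error term.

\begin{lemma}\label{l:key}
For every $t\in[w,T]$,
\[-\lambda_{\min}(\tS(t))\le\frac{\kappa\log H}{2w}+2\kappa\sqrt K\int_{t-w}^t\gamma(s)\,ds .\]
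\end{lemma}

\begin{proof}
Let $u$ be a non-zero solution of the linear equation $u'=\tS Pu$ on $[0,t]$. Define
\[a=Pu,\qquad \nu^2=u^TPu,\qquad \varphi^2=\sum_i\pi_iu_i^2|g_i|^2 ,\]
so that $|a|^2\le\nu^2\le\kappa|a|^2$ and $|u|^2\le\kappa\nu^2$.
Normalize $u$ so that $\nu(t)=1$, and let $M=\max_{[0,t]}\nu$.
Steps 1--3 show that $M^2\le H$.

\emph{Step 1: the noise seen by $u$ is bounded.}
By \eqref{eq:V},
\[(u^T\tZ u)'=\varphi^2+2u^TP(\tS\tZ-SZ)u\ \ge\ \varphi^2-8K\eta|u|^2,\]
because $\|\tS\tZ-SZ\|\le\eta\|\tZ\|+\eta\|S\|\le4K\eta$.
We have $\tZ(0)\succeq0$ and $\|\tZ(t)\|\le2K$. Integration gives
\begin{equation}\label{eq:noise}
\int_0^t\varphi^2\ \le\ A:=2\kappa K+8\kappa K\eta TM^2 .
\end{equation}

\emph{Step 2: $\nu$ is convex up to that noise.}
We have $a'=P\tS a$ and $(\log\nu)'=a^T\tS a/\nu^2$. The latter function is Lipschitz, and almost everywhere
\begin{equation}\label{eq:logconv}
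(\log\nu)''=2\left[\frac{(\tS a)^TP(\tS a)}{\nu^2}-\frac{(u^TP\tS a)^2}{\nu^4}\right]+\frac{a^T\tS'a}{\nu^2}\ \ge\ \frac{a^T\tS'a}{\nu^2},
\end{equation}
by the Cauchy--Schwarz inequality.
By \eqref{eq:lip} and \eqref{eq:V}, the derivative $\tS'$ has zero diagonal, and for $i\ne j$,
\[|\tS'_{ij}|\le|\tZ'_{ij}|\le\pi_i|g_i||y_j|+\pi_j|g_j||y_i| .\]
Since $\sum_j|a_j||y_j|\le\sqrt K\,\nu$, it follows that
\[|a^T\tS'a|\le2\sqrt K\,\nu\sum_i\pi_i|a_i||g_i| .\]
The last sum is at most $\sqrt N\varphi$, and also at most $\nu\gamma$.
Using $\nu''\ge\nu(\log\nu)''$, we obtain
\begin{equation}\label{eq:two}
\nu''\ge-2\sqrt{KN}\,\varphi,\qquad (\log\nu)''\ge-2\sqrt K\,\gamma .
\end{equation}

\emph{Step 3: $\nu$ is polynomially bounded.}
We claim that
\begin{equation}\label{eq:M}
M^2\le9KT^3A/\sigma^2 .
\end{equation}
This is clear if the maximum is attained at $t$.

If it is attained at an interior point, then $\nu'$ vanishes there.
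By \eqref{eq:noise} and \eqref{eq:two}, $\nu'\ge-2\sqrt{KNTA}$ from that point on.
Thus $M\le1+2\sqrt{KNT^3A}$, which gives \eqref{eq:M} because $N\le1/\sigma$.

Suppose that it is attained at $0$. Let $\tau=\sigma/(256K^4)$, so that $\tau\le t$. For $s\le\tau$,
\[\big|\,|g_i(s)|^2-|g_i(0)|^2\big|\le8K^{3/2}\|Z(s)-Z(0)\|_F\le8K^{3/2}(8K^2\tau+\eta)\le\sigma/2 .\]
By Assumption~\ref{a:start}, $\varphi^2\ge\sigma\nu^2/2$ on $[0,\tau]$.
Also $|(\log\nu)'|\le\|\tS\|\le3\sqrt K$, so $\nu^2\ge M^2/2$ on $[0,\tau]$.
Now \eqref{eq:noise} gives $M^2\le4A/(\sigma\tau)=1024K^4A/\sigma^2$. This implies \eqref{eq:M}, since $T\ge5K$.

Substituting $A$ and \eqref{eq:const} into \eqref{eq:M} yields $M^2\le H/8+M^2/2$. Hence $M^2\le H$.

\emph{Step 4: conclusion.}
Let $\lambda=-\lambda_{\min}(\tS(t))$. We may assume that $\lambda>0$.
Choose the terminal value $u(t)$ so that $a(t)$ is a corresponding eigenvector.
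Then $(\log\nu)'(t)\le-\lambda/\kappa$.
By the second inequality in \eqref{eq:two},
\[(\log\nu)'(s)\le-\frac\lambda\kappa+2\sqrt K\int_{t-w}^t\gamma\qquad\text{for all }s\in[t-w,t].\]
Integrate over $[t-w,t]$, and use $\log\nu(t)=0$ and $\log\nu(t-w)\le\frac12\log H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
Let $\Delta(t)=(F(Z(t))-f^*)/K$. This function is non-increasing, with values in $[0,\frac12]$.
By Lemma~\ref{l:fluid}, it suffices to show that \eqref{eq:close} implies $\Delta(T)\le\varepsilon$.

\emph{A bound on the gap.}
Let $Z^*\succeq0$ minimize $F$, so that $\tr Z^*\le K$. By convexity,
\[K\Delta\le\tfrac12\langle S,Z\rangle-\tfrac12\langle S,Z^*\rangle\le\tfrac12\sqrt{\kappa K}\,\gamma+\tfrac12K\max\{0,-\lambda_{\min}(S)\},\]
where we used $\langle S,Z\rangle=\langle\nabla f(Y),Y\rangle$.
Lemma~\ref{l:key}, the definition of $w$, and $\eta\le\varepsilon/2$ now give
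\begin{equation}\label{eq:gap}
\Delta(t)\le\frac\varepsilon2+\kappa\sqrt K\Big(\gamma(t)+\int_{t-w}^t\gamma\Big),\qquad w\le t\le T.
\end{equation}

\emph{A bound on the gradient.}
Since $S_{ii}=1$, we have $\langle S,\V(Z)\rangle=-2\gamma^2+\gamma^2=-\gamma^2$. Therefore
\[\frac{d}{dt}F(\tZ)=\tfrac12\langle\tS,\V(Z)\rangle\le-\tfrac12\gamma^2+4K^2\eta .\]
Moreover, $|F(\tZ)-F(Z)|\le\frac12\|S\|_F\eta+\frac14\eta^2\le NK\eta$, and $8K^2T\eta+4NK\eta\le T^{-3}$ by \eqref{eq:const}.
Thus, for $0\le s\le t\le T$,
\begin{equation}\label{eq:diss}
\int_s^t\gamma^2\le2K(\Delta(s)-\Delta(t))+T^{-3}.
\end{equation}

\emph{The recursion.}
Suppose that $\Delta(T)>\varepsilon$.
Let $\Delta_j=\Delta(2jw)$ and $j^*=\lfloor T/(2w)\rfloor\ge T/(4w)$.
For $j<j^*$, let $E_j$ be the integral of $\gamma^2$ over $[2jw,2(j+1)w]$.
The second half of this interval contains a time $t$ with $\gamma(t)^2\le E_j/w$.
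At this time, \eqref{eq:gap}, the Cauchy--Schwarz inequality and $w\ge1$ give
\[\Delta_{j+1}\le\varepsilon/2+2\kappa\sqrt{KwE_j}.\]
Since $\Delta_{j+1}>\varepsilon$, we get $E_j\ge\Delta_{j+1}^2/(16\kappa^2Kw)$.
By \eqref{eq:T}, $T^{-3}$ is at most half of this lower bound. So \eqref{eq:diss} yields
\[\Delta_j\ge\Delta_{j+1}+b\Delta_{j+1}^2,\qquad b=\frac1{64\kappa^2K^2w}.\]
Hence $1/\Delta_{j+1}-1/\Delta_j\ge b/(1+b\Delta_{j+1})\ge b/2$. Summing and using \eqref{eq:T},
\[\frac1{\Delta_{j^*}}\ge\frac{T}{512\kappa^2K^2w^2}\ge\frac1\varepsilon .\]
This contradicts $\Delta_{j^*}\ge\Delta(T)>\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(c)]
Both $f(Y)=F(Z)$ and $\|\nabla f(Y)\|_F^2=\tr(SZS)$ depend only on $Z=YY^T$.
Replacing $Y$ by $Z^{1/2}$ shows that a stationary value at any width is a stationary value at width $N$.
A $C^1$ semi-algebraic function has finitely many stationary values, because it is constant on each of the finitely many connected components of its stationary set.
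Let $\Gamma$ be the distance from $f^*$ to the next larger stationary value at width $N$, or $\Gamma=1$ if there is none.

By the proof of (a), $f_\infty$ is almost surely a stationary value.
By (b), $f_\infty<f^*+\Gamma$ with probability at least $1-\delta$, and then $f_\infty=f^*$.
Finally, the objective of \eqref{eq:convex} at $LR$ is at most $f(L,R)$.
\end{proof}

\section{Consequences and a Discussion}\label{s:disc}

\subsection{A Random Start}

Let the entries of $Y^{(0)}$ be independent signs multiplied by $\sqrt{\mu/(Nr)}$, and let $B^2=\sum_{\Omega}\dist(0,I_{ij})^2$.
Then Assumption~\ref{a:start} holds with
\[K=2+2B^2/\mu^2,\qquad\sigma=1/(2N),\]
except with probability at most $4N^2/r$.

To see this, take $\mu=1$.
Every column has squared norm $1/r$ and $\|LR\|_F\le\frac12$, so $2f\le1+(B+\frac12)^2\le K$.
Next, $\E\|NZ-I\|_F^2\le N^2/r$, so $Z\succeq\sigma I$ with the stated probability.
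In that case, $|g_i|^2=(SZS)_{ii}\ge\sigma S_{ii}^2=\sigma$.

For fixed $\kappa$, $B/\mu$ and $\varepsilon$, the number of epochs is thus $O(\log^2(m+n))$, whatever the pattern $\Omega$.
For levelled MACO, the width and the number of iterations can both be taken polynomial in $m+n$, $B/\mu$, $1/p_{\min}$, $1/\varepsilon$ and $1/\delta$.

\subsection{A Start of Rank One}

Let $\mu=1$, and let every entry of $Y^{(0)}$ equal $\alpha/\sqrt r$, with $\alpha>0$.
Then $Z(0)$ does not depend on $r$, and $|g_i|=\alpha|\sum_jS_{ij}|$.
The sum is a non-decreasing function of $\alpha^2$.
Where it vanishes, some residual in it is non-zero, so it is strictly increasing there.
Hence, for all but at most $N$ values of $\alpha$, Assumption~\ref{a:start} holds with $K$ and $\sigma$ independent of $r$.
By Theorem~\ref{t:main}(c), unmodified MACO converges from this start to a global minimizer with probability $1-O(r^{-1/2})$ as $r\to\infty$.

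Gradient descent, $Y\leftarrow(I-sS)Y$, never increases the rank of $Y$.
From the same start it fails, at every width and for all step sizes, whenever \eqref{eq:convex} has no solution of rank at most one.
So Theorem~\ref{t:main} is false for gradient descent, and the sampling noise is essential to it.

\subsection{The Limit}

Wide factors still produce a completion of low rank.
Take $\mu=1$. At a stationary point, the columns of $Y$ lie in $\ker S$.
The dimension of this kernel is the multiplicity of $1$ as a singular value of $G$, which is at most $\|G\|_F^2\le K$.
So the limit has rank at most $K$, however large $r$ is.

When the limit has value $f^*$, optimality over $Z\succeq0$ gives $S\succeq0$, that is, $\|G\|\le1$.
In the original units, $LR$ then violates each interval by at most $\mu$.
By \eqref{eq:convex}, its nuclear norm is no larger than that of any matrix satisfying all the constraints.

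\section{Conclusions}

For sufficiently wide factors, the stationarity guarantee of \cite{MRT} can be replaced by global optimality with a polynomial bound on the number of epochs, for all interval data and all proper samplings.
The widths in \eqref{eq:width} are far beyond those used in practice, and at small width we claim only part (a).
The gap $\Gamma$ in part (c) is not explicit.
Three questions remain:
\begin{itemize}
\item Levelling: It serves only to keep $\sum_v|Y_{:v}|^4$ small. Does polynomial width suffice without it?
\item Narrow factors: The limit has rank at most $K$. Does a width that depends only on $K$, $\kappa$, $\varepsilon$, $\delta$ and $\log(m+n)$, polynomially, suffice?
\item The rate: We do not know whether the exponent in $\varepsilon^{-3}$ can be lowered.
\end{itemize}

\end{document}
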